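# Non-Negativity Identifies Networks with Feedback from a Single Covariance Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether a directed network with feedback can be recovered from the covariance of its nodal signals when the noise variances are unknown. For a linear structural equation model with signed weights it cannot, since every covariance on $d$ nodes has a $d(d-1)/2$-dimensional family of explanations. We prove that non-negativity typically leaves exactly one. With high probability, a random non-negative network whose mean in-degree $q$ lies between $C\log^3 d$ and $d/(C\log^2 d)$ is the only stable non-negative model with its covariance. No acyclicity, sparsity, faithfulness, or variance condition is placed on the competing models. The degree range is optimal up to logarithmic factors, and it includes networks for which neither the covariance nor its inverse has a zero entry. A deterministic version covers constant degrees. Consequently, the log-determinant Lagrangian recently proposed for learning non-negative acyclic graphs has, at a small fixed multiplier, a unique minimizer that encodes the cyclic network and its noise variances. For homogeneous expected weights, a polynomial-time algorithm recovers the network from $O(d+q^3\log d)$ Gaussian samples, and order $q^3$ samples are necessary.

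**Index Terms:** Topology inference, causal discovery, feedback, identifiability, M-matrices, linear structural equation model.

## I. Introduction

Linear structural equation models (SEMs) describe how signals propagate through a directed network. Most guarantees for inferring the network from second-order statistics rest on two assumptions. The network must be a directed acyclic graph (DAG), and the noise variances must be equal or known up to scale [1]–[4]. Both are doubtful in excitatory neural circuits, production networks, and contagion processes, where feedback is pervasive and noise levels vary across nodes. What is often known in such systems is the *sign* of the interactions. We show that this knowledge can replace both assumptions.

**Related work and open issues.** Building on NOTEARS [2] and DAGMA [3], Rey, Navarro, Segarra, and Mateos [1] use $-\log\det(I-W)$ to characterize acyclicity of non-negative matrices. They prove that the true DAG uniquely minimizes their population augmented Lagrangian, even among cyclic competitors. Non-negativity there serves the optimization, while identifiability still comes from acyclicity and equal variances [4]. Later work treats noise-adaptive scores [5] and streaming data [6], again for DAGs. Lodhia et al. [7] study orderings and Markov equivalence for non-negative DAGs.

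With feedback, second-order methods return equivalence classes under faithfulness or sparsity assumptions [8]–[10]. Stronger conclusions use non-Gaussian noise [11], interventions [12], or equal variances [13]. Cycles obstruct global identifiability even when the graph is known [14]. Closest to our setting, Pernice and Rotter [15] and Schiefer et al. [16] search for a factor of the precision matrix with small $\ell_1$ norm. They recover sparse recurrent networks in simulations and explain this through colliders, that is, pairs of nodes with a common child.

Sign restrictions are standard in econometrics, where they usually identify only a set of models [17]. Non-negativity is known to force uniqueness in underdetermined *linear* systems [18], [19] and in some matrix factorizations [20]. The latter theory does not apply here: a strongly connected network gives an entrywise positive factor of the covariance, and every small rotation of that factor is still positive. We know of no earlier theorem in which sign information alone singles out a strongly connected network from one covariance matrix.

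**Proposed approach and contributions.** The problem is equivalent to uniqueness of a factorization $\Theta=MM^\top$ in which $M$ is an M-matrix. Our contributions are as follows.

- We prove uniqueness for networks of large constant degree whose skeletons have no short cycles (Theorem 1).
- Our main result is uniqueness for random networks of nearly linear degree (Theorem 2), with up to order $d^2/\log^2 d$ unknown edges. The range is optimal up to logarithms (Proposition 2).
- The Lagrangian of [1] therefore identifies these networks and their noise variances without any sparsity penalty (Proposition 1).
- We give a polynomial-time estimator whose sample size is optimal up to a logarithm when $q\ge d^{1/3}$ (Theorem 3).

**Notation.** Matrix inequalities and $|\cdot|$ are entrywise, and $\circ$ is the Hadamard product. The all-ones matrix is $J$, and $\operatorname{off}(\cdot)$ sets the diagonal to zero. Column $j$ of $V$ is $v_j$. We write $\|V\|_1=\sum_{ij}|V_{ij}|$, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ for the spectral, Frobenius, and maximum-entry norms. Positive constants $c,C$ depend only on the parameter $K$ introduced below and may change between occurrences. A matrix has *bounded sums* if its absolute row and column sums are at most $C$.

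## II. Fundamentals of Non-Negative Network Models

### A. Structural Equation Models and Problem Statement

Consider the SEM
$$x=W^\top x+z,\qquad \mathbb E z=0,\qquad \mathbb E[zz^\top]=\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0. \tag{1}$$
We call $(W,\Omega)$ a *non-negative model* if $W\ge0$, $W$ has zero diagonal, and $W$ is stable, meaning that its spectral radius satisfies $\rho(W)<1$.

There is an edge $i\to j$ when $W_{ij}>0$, and it is *reciprocated* if also $W_{ji}>0$. The *skeleton* is the underlying simple undirected graph. For the true network, $S$ denotes the adjacency matrix of the skeleton, and $N=J-I-S$ marks the non-adjacent pairs.

The covariance $\Sigma$ of $x$ has inverse
$$\Theta=MM^\top,\qquad M=(I-W)\Omega^{-1/2}. \tag{2}$$
A matrix with non-positive off-diagonal entries is an *M-matrix* if it has a non-negative inverse. Equivalently, it maps some positive vector to a positive vector. Its diagonal is then positive. For $W\ge0$, the matrix $I-W$ is an M-matrix exactly when $\rho(W)<1$ [21, Ch. 6]. Thus (2) is a bijection between non-negative models and M-matrices.

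**Definition 1.** A non-negative model is *identifiable* if no other non-negative model has the same covariance.

The competitors may have any graph and any positive variances. Without the sign constraint, every rotation $Q$ near $I$ would give another stable model $MQ$.

### B. The Log-Determinant Lagrangian Beyond DAGs

Omitting its quadratic penalty, the population Lagrangian of [1] is
$$L_\lambda(W)=\tfrac12\operatorname{tr}\big((I-W)^\top\Sigma(I-W)\big)-\lambda\log\det(I-W).$$
Its domain is $\mathcal W_1=\{W\ge0:\rho(W)<1\}$, which allows self-loops. A variant of the singular-value calculation in [1] shows that these loops can encode the noise variances.

**Proposition 1.** *Let $\Sigma$ come from an identifiable model $(W_0,\Omega_0)$, and let $0<\lambda\le\min_j\sigma_j^2$. Then $L_\lambda$ has a unique minimizer $W^\star$ over $\mathcal W_1$, and*
$$\sigma_j=\frac{\sqrt\lambda}{1-W^\star_{jj}},\qquad [W_0]_{ij}=\frac{W^\star_{ij}}{1-W^\star_{jj}}\quad(i\ne j).$$

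*Proof.* Let $\nu_i$ be the eigenvalues of $(I-W)^\top\Sigma(I-W)$. Up to a constant, $2L_\lambda(W)=\sum_i(\nu_i-\lambda\log\nu_i)$. This is smallest exactly when all $\nu_i=\lambda$, that is, when $(I-W)(I-W)^\top=\lambda\Theta$. By identifiability, the only possible solution in $\mathcal W_1$ is $W^\star=I-\sqrt\lambda(I-W_0)\Omega_0^{-1/2}$. The bound on $\lambda$ gives $W^\star\ge0$, and $I-W^\star$ is an M-matrix, so $W^\star\in\mathcal W_1$. ∎

## III. Identifiability Analysis

The proofs for this section and the next are in the appendices.

### A. Networks Without Short Cycles

Our first result involves no randomness and allows reciprocated edges.

**Theorem 1 (Constant degree).** *For every $K\ge2$ there is $q_0$ such that, for all $q\ge q_0$ and all $d$, a non-negative model $(W_0,\Omega_0)$ is identifiable if:*

1. *its skeleton has maximum degree at most $Kq$ and no cycle of length at most six;*
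2. *every node has at least $q/K$ unreciprocated incoming edges;*
3. *the edge weights lie in $[1/(Kq),K/q]$, and all row and column sums of $W_0$ are at most $1-1/K$;*
4. *the noise variances lie in $[1/K,K]$.*

Such a network has no source, so it contains directed cycles. Stability forces comparable weights to be at most of order $1/q$. The total feedback gain $\rho(W_0)$ can still be any constant in $(0,1)$.

### B. Random Networks of Nearly Linear Degree

We next take the Erdős–Rényi benchmark of DAG learning and drop the requirement that edges follow a common order.

**Assumption 1 (Random network).** Fix $K\ge2$, and let $d\ge2$, $p\le1/2$, and $q=pd$. The pairs $([W_0]_{ij},[W_0]_{ji})$, $i<j$, are independent. Two nodes are joined with probability $2p$, in which case they share one directed edge. Each direction has conditional probability at least $1/K$, and the weight lies in $[1/(Kq),K/q]$. The laws may otherwise differ between pairs. Finally, $\rho(\mathbb EW_0)\le1-1/K$, and the noise variances are arbitrary fixed numbers in $[1/K,K]$.

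**Theorem 2 (Nearly linear degree).** *There is $C_*=C_*(K)$ with the following property. If Assumption 1 holds and*
$$C_*\log^3d\le q\le \frac{d}{C_*\log^2d}, \tag{3}$$
*then, with probability at least $1-1/d$, the matrix $W_0$ is stable and $(W_0,\Omega_0)$ is identifiable.*

When $q\ge C\sqrt{d\log d}$, every two nodes have a common parent and a common child with high probability. Neither $\Sigma$ nor $\Theta$ then has a zero entry, yet the graph, weights, and variances are all determined.

The argument runs as follows. Two non-adjacent parents of a node create a positive entry of $\Theta$, which a non-negative model can explain only through common children. Any competitor must weaken some true edges, and so must replace part of these positive entries. In sparse networks it has too little weight available to do so. Above degree $\sqrt d$, a diffuse set of weak edges might compensate. We exclude this through the exact identity $u^\top Vu=0$, where $V$ is the difference between the two models and $u$ is the Perron vector of their *midpoint*.

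Identifiability fails just outside both ends of (3), up to logarithmic factors.

**Proposition 2.** *(i) Under Assumption 1 with $1\le q\le\frac15\log d$, the probability of identifiability tends to zero as $d\to\infty$. (ii) On a tournament (the case $q=d/2$), for any fixed variances, almost every stable choice of positive weights is non-identifiable.*

## IV. Algorithmic Implementation and Sample Complexity

The network can also be computed without solving a non-convex program. Write $\tau_j=\sigma_j^{-2}$ and $F_{ij}=[W_0]_{ij}\tau_j$.

**Algorithm 1.** The inputs are a precision estimate $\hat\Theta$ and a threshold $t\ge0$.

**Step 1.** Declare distinct nodes $i,j$ adjacent if $\hat\Theta_{ij}<-t$.

**Step 2.** Let $\mathcal N_i$ be the set of nodes other than $i$ that are not adjacent to $i$. Let $\mathcal N_{ij}$ consist of those adjacent to $j$. For adjacent $i,j$, compute
$$T_{ij}=\frac1{|\mathcal N_{ij}|}\sum_{k\in\mathcal N_{ij}}\hat\Theta_{ik}-\frac1{|\mathcal N_i|}\sum_{k\in\mathcal N_i}\hat\Theta_{ik},$$
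and orient the edge as $i\to j$ if $T_{ij}>T_{ji}$.

**Step 3.** Start from $F=0$ and $\tau=\mathbf 1$. Keeping $F$ zero off the edges, repeat the simultaneous updates
$$F_{ij}\leftarrow-\hat\Theta_{ij}+\sum_l\frac{F_{il}F_{jl}}{\tau_l}\quad(i\to j),\qquad \tau_i\leftarrow\hat\Theta_{ii}-\sum_l\frac{F_{il}^2}{\tau_l}.$$
Return the limits $\hat W_{ij}=F_{ij}/\tau_j$ and $\hat\Omega_{jj}=1/\tau_j$.

Steps 1 and 2, and each update in Step 3, cost $O(d^3)$ operations.

**Theorem 3 (Recovery).** *Let Assumption 1 and (3) hold, and let $\mathbb E[W_0]_{ij}$ be the same for all $i\ne j$.*

*(i) With $\hat\Theta=\Theta$ and $t=0$, Algorithm 1 converges geometrically to $(W_0,\Omega_0)$ with probability at least $1-1/d$.*

*(ii) Let $X\in\mathbb R^{d\times n}$ contain $n\ge C(d+q^3\log d)$ independent Gaussian samples of (1). Take $\hat\Theta=(n-d+1)(XX^\top)^{-1}$ and $t=(\log d/n)^{1/3}$. With probability at least $1-1/d$, the graph is recovered exactly and*
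$$\|\hat W-W_0\|_{\max}+\|\hat\Omega-\Omega_0\|_{\max}\le C\sqrt{\log d/n}.$$

*(iii) For equally likely directions, weights $1/(2q)$, and unit variances, every estimator using $n\le cq^3$ Gaussian samples returns a wrong graph with probability at least $1/3$.*

## V. Conclusions, Limitations, and Future Work

Non-negativity was introduced in [1] to simplify the enforcement of acyclicity. We showed that, for typical networks over almost the whole degree range, it identifies the model without acyclicity or knowledge of the noise levels.

Our guarantees require the true weights and variances to be comparable, the noises to be uncorrelated, and all nodes to be observed. Theorem 2 excludes reciprocated edges from the true network, though not from its competitors. Proposition 1 concerns the global minimizer, and we do not claim that projected gradient descent finds it. It remains open whether identifiability persists at a constant edge density, and whether that density has a sharp threshold as in [18].

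## Appendix A: Proof of Theorem 1

We begin with a setup that is also used in Appendix B. Dividing each $x_j$ by $\sigma_j$ multiplies every factor in (2) on the left by $\Omega_0^{1/2}$, which preserves M-matrices. We may therefore use unit variances and weights $W=\Omega_0^{1/2}W_0\Omega_0^{-1/2}$. Entries of $W_0$ and $(I-W_0)^{-1}$ change by a factor of at most $K$. Put
$$B=(I-W)^{-1},\qquad \Sigma=B^\top B,\qquad P=(S+I)/q.$$

Let $M'=I-W-V$ be any M-matrix with $M'M'^\top=\Sigma^{-1}$. We must show that $V=0$. The diagonal of $V$ accounts for the competitor's variances. Off the diagonal, $W+V\ge0$. Hence $N\circ V\ge0$, and negative entries of $V$ lie on true edges or on the diagonal.

With $\bar W=W+V/2$, equality of the precision matrices reads
$$V+V^\top=V\bar W^\top+\bar WV^\top. \tag{4}$$
Consequently, every symmetric $Y$ satisfies
$$\langle Y,V\rangle=\langle Y\bar W,V\rangle=\sum_jv_j^\top Y\bar w_j. \tag{5}$$
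Let $A$ be $qW$ with those reciprocated edges deleted on which $V_{ij}>0$.

**Lemma 1.** *Suppose that $W$ is stable, $B$ has bounded sums, and the edge weights lie in $[c/q,C/q]$. Suppose that every node has at most $Cq$ neighbors and at least $cq$ unreciprocated incoming edges. Suppose that distinct nodes have at most $C\delta q$ common neighbors, where $\delta\ge1/q$ is sufficiently small. Then:*

*(a) $|V|+W\le C(\Sigma-I+I/q)\le C(P+P^2\Sigma)\le C(P+\delta J/q)$. In particular, $V$ and $\bar W$ have bounded sums and entries of modulus at most $C/q$.*

*(b) $\sum_j|V_{jj}|\le C\|V\|_1/q$, and $I-\bar W$ is invertible.*

*(c) $\sum_jv_j^\top(N\circ a_ja_j^\top)\bar w_j\le-c\|V\|_1$.*

*Proof.* (a) We have $\Sigma=B+W^\top\Sigma$, $B=I+WB$, and $I+W\le B\le\Sigma$. Therefore
$$\Sigma\le I+CP\Sigma. \tag{6}$$
Both $P$ and $\Sigma$ have bounded sums, so $\Sigma\le I+CJ/q$.

The matrix $B'=M'^{-1}$ is non-negative, and $\Sigma M'=B'^\top$. Keep only one or two terms in each entry of this product, noting that the omitted terms are non-positive. This gives
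$$\Sigma_{ii}|M'_{ij}|\le\Sigma_{ij}M'_{jj}\quad(i\ne j),\qquad \Sigma_{jj}M'_{jj}\ge B'_{jj}\ge1/M'_{jj},$$
where the last inequality follows from $(B'M')_{jj}=1$. Also $(M'_{jj})^2\le(\Sigma^{-1})_{jj}\le1+C/q$. Hence $|V_{jj}|\le C/q$, and $|M'_{ij}|\le C\Sigma_{ij}$ for $i\neq j$. This proves the first inequality.

Applying (6) twice gives the second. The third follows from $\Sigma\le I+CJ/q$ and the common-neighbor bound, which says that
$$P^2\le C(\delta J+I)/q. \tag{7}$$

(b) The diagonal of (4) is $V_{ii}=\sum_lV_{il}\bar W_{il}$, which gives the first claim. Put $s=\Sigma\mathbf1$ and
$$y=(I-\bar W)^\top s=\tfrac12(B+B')\mathbf1.$$
All entries of $s$ and $y$ lie in $[1/2,C]$. Thus $(I-\bar W)^\top$ is an M-matrix and is invertible.

(c) Taking $Y=ss^\top$ in (5) gives $s^\top Vy=0$. As in the linear setting of [19], this positive linear relation makes the positive and negative parts of $V$ comparable in mass. By (b), the diagonal is negligible, so
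$$\sum_{i\to j}\max(-V_{ij},0)\ge c\|V\|_1. \tag{8}$$

On an unreciprocated edge $i\to j$ we have $V_{ji}\ge0$, and hence $V_{ij}\le|V_{ij}+V_{ji}|$. By (a) and (7), $S|\bar W|\le C(\delta J+I)$. Equation (4) and part (b) now give
$$\sum_{i\to j\text{ unreciprocated}}\max(V_{ij},0)\le2\langle S|\bar W|,|V|\rangle\le C\delta\|V\|_1. \tag{9}$$

The sum in (c) equals $\sum_{ij}\kappa_{ij}V_{ij}$, where $\kappa_{ij}=A_{ij}\sum_kN_{ik}A_{kj}\bar W_{kj}$. Off the diagonal, $\bar W\ge W/2$. If $A_{ij}>0$, then at least $cq-1-C\delta q$ unreciprocated parents $k$ of $j$ have $N_{ik}=1$. Thus $c\le\kappa_{ij}\le C$ whenever $A_{ij}>0$.

The support of $A$ contains every edge with $V_{ij}<0$, and its edges with $V_{ij}>0$ are unreciprocated. So (8) and (9) prove (c). ∎

*Proof of Theorem 1.* Distinct nodes have at most one common neighbor, so Lemma 1 applies with $\delta=1/q$. Put
$$Y=N\circ AA^\top,\qquad Y_j=Y-N\circ a_ja_j^\top.$$
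Then $0\le Y_j\le C\operatorname{off}(S^2)\le CJ$.

There is at most one non-backtracking walk of length three between any two nodes. Only such walks contribute to $Y_jSe_j$, so $Y_jPe_j\le C\mathbf1/q$. Counting also the walks that backtrack at the last step gives $\operatorname{off}(S^2)P\le C(J/q+S)$. By (7), it follows that $\operatorname{off}(S^2)P^2\Sigma\le C(J/q+I)$.

Lemma 1(a) therefore yields $Y_j|\bar w_j|\le C(\mathbf1/q+e_j)$. Since $Y\ge0$ is supported where $V\ge0$, equation (5) and Lemma 1(b),(c) give
$$0\le\langle Y,V\rangle\le-c\|V\|_1+C\|V\|_1/q.$$
For large $q$, this forces $V=0$. ∎

## Appendix B: Proof of Theorem 2

We keep the setup of Appendix A. There are no reciprocated edges, so $A=qW$. Put
$$\ell=\log d,\qquad \delta=p+\ell/q,\qquad \varepsilon=\ell\sqrt\delta,\qquad \beta=\sqrt{\delta q\ell}.$$
Taking $C_*$ large makes $\varepsilon$ as small, and $d$ as large, as needed. The constants $c,C$ do not depend on $C_*$.

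Write $\tilde A=A-\mathbb EA$ and $N=(1-2p)(J-I)+\tilde N$. We now use the centered matrices
$$Y=N\circ\tilde A\tilde A^\top,\qquad Y_j=Y-N\circ\tilde a_j\tilde a_j^\top.$$
Let $R_j$ be the coordinate projection onto the neighbors of $j$.

All entries of $(\mathbb EW)^2$ lie in $[c/d,C/d]$. Hence $\mathbb EW$ has left and right Perron vectors with entries in $[c,C]$. Denote the left one by $u_0$, and the Perron root by $\rho_0\le1-1/K$.

We use two standard results.

- **Bernstein's inequality** [22, Thm. 1.6]. Let $X_e$ be independent centered matrices of size at most $d\times d$, possibly scalars. Suppose that $\|X_e\|_2\le b$ and that both $\|\sum\mathbb EX_eX_e^\top\|_2$ and $\|\sum\mathbb EX_e^\top X_e\|_2$ are at most $v$. Then $\|\sum X_e\|_2\le C(\sqrt{v\ell}+b\ell)$ except with probability $d^{-10}$.
- **Decoupling** [23, Thm. 1]. Let $\xi_e$ be independent, and let $Z=\sum f_{e_1\dots e_m}(\xi_{e_1},\dots,\xi_{e_m})$ be a matrix-valued sum over distinct indices. Form $Z'$ by using an independent copy of $(\xi_e)$ in each argument. Then $\Pr(\|Z\|_2\ge t)\le C_m\Pr(C_m\|Z'\|_2\ge t)$, where $C_m$ depends only on $m$.

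**Lemma 2.** *With probability at least $1-Cd^{-7}$, the following hold for all $j$.*

*(a) The hypotheses of Lemma 1 are satisfied.*

*(b) $\|\tilde N\|_2\le C\sqrt{q\ell}$. The entries of $W^\top u_0-\rho_0u_0$ and the off-diagonal entries of $\tilde N\operatorname{diag}(u_0)W$ have modulus at most $C\sqrt{\ell/q}$.*

*(c) $Y\ge-C\min(pq,\beta)J$.*

*(d) $\|Y_jw_j\|_\infty\le C\varepsilon$, $\ \|Y_j\|_2\le Cq\ell$, and $\|R_jY_jR_j\|_2\le C\varepsilon q$.*

*(e) If $q\ge d^{2/5}$, then $W^6\ge cJ/d$ and $P^6\le CJ/d$.*

*Proof.* The independent variables are $\xi_{\{i,k\}}=(A_{ik},A_{ki})$. Entries of $\tilde A$ and $\tilde N$ are centered, are bounded by $C$, have variance at most $Cp$, and vanish on the diagonal. Sums over ordered pairs are split into $i<k$ and $i>k$ before applying Bernstein's inequality. There are $O(d^3)$ applications in total.

*(a), (b).* Bernstein's inequality gives the degree and common-neighbor bounds, and $\|\tilde A\|_2,\|\tilde N\|_2\le C\sqrt{q\ell}$. It also gives the bound on $W^\top u_0-\rho_0u_0=\tilde A^\top u_0/q$. Thus $W^\top u_0\le(1-\frac1{2K})u_0$, so $W$ is stable and $B^\top u_0\le2Ku_0$. The same argument with the right Perron vector shows that $B$ has bounded sums.

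For $i\ne j$, condition on all pairs containing $j$. Then $\sum_k\tilde N_{ik}u_{0,k}W_{kj}$ has independent centered terms with $v,b\le C/q$, which completes (b).

*(c).* Dropping non-negative terms gives $\tilde A\tilde A^\top\ge-A(\mathbb EA)^\top-(\mathbb EA)A^\top\ge-CpqJ$. Each off-diagonal entry of $\tilde A\tilde A^\top$ is also a sum of independent centered terms with $v\le Cpq$ and $b\le C$. Its modulus is therefore at most $C\beta$.

*(d).* We have
$$q(Y_jw_j)_i=\sum_k\sum_{l\ne j}N_{ik}A_{kj}\tilde A_{il}\tilde A_{kl}.$$
This vanishes if $i=j$. Otherwise, only $k,l\notin\{i,j\}$ contribute. Condition on all pairs containing $i$ or $j$. The sum is then linear in the remaining variables $\tilde A_{kl}$, with $v\le Cpq^2$ and $b\le C$. This proves the first bound.

Let $H$ be $\tilde A$ with column $j$ set to zero. Then
$$Y_j=(1-2p)\operatorname{off}(HH^\top)+\tilde N\circ HH^\top. \tag{10}$$
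Each term $\tilde N_{ik}H_{il}H_{kl}$ involves three distinct pairs. Decoupling replaces the last matrix by $\tilde N\circ H'H''^\top$, with three independent factors. As in (c), the off-diagonal entries of $H'H''^\top$ have modulus at most $C\beta$. Given $H'$ and $H''$, apply Bernstein's inequality with $v\le Cq\beta^2$ and $b\le C\beta$. We obtain
$$\|\tilde N\circ HH^\top\|_2\le C\beta\sqrt{q\ell}=C\varepsilon q.$$
Since $\|\operatorname{off}(\cdot)\|_2\le2\|\cdot\|_2$, equation (10) gives $\|Y_j\|_2\le Cq\ell$.

It remains to bound $R_j\operatorname{off}(HH^\top)R_j$. Condition on the pairs containing $j$. This fixes $R_j$, and the entries of $R_jH$ involve only other pairs. After decoupling, it suffices to bound
$$R_jH'H''^\top R_j=\sum_{i:\,S_{ij}=1}\ \sum_{l\ne j}H'_{il}\,e_i(R_jh''_l)^\top.$$
Condition also on $H''$, for which $\|H''\|_2\le C\sqrt{q\ell}$. As $R_j$ has rank at most $Cq$, we may take $v\le Cpq\|H''\|_2^2\le Cpq^2\ell$ and $b\le C\sqrt{q\ell}$. The resulting bound is $C(q\ell\sqrt p+\ell\sqrt{q\ell})\le C\varepsilon q$.

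*(e).* Write $W=\mathbb EW+\tilde W$. Both terms have bounded sums, and $(\mathbb EW)^6\ge cJ/d$. By Bernstein's inequality, the entries of $\tilde W\,\mathbb EW$ and $(\mathbb EW)\tilde W$ have modulus at most $C\sqrt{\ell/q}/d$. Every mixed term in the expansion of $W^6$ contains one of these products, so it obeys the same bound. Finally, $\|\tilde W^6\|_2\le C(\ell/q)^3=o(1/d)$. This proves the lower bound.

Similarly, $P=2J/d+E$, where $E=((1-2p)I-\tilde N)/q$ has bounded sums and $\|E^6\|_2=o(1/d)$. Every other term of $P^6$ contains a factor $J/d$, so its entries have modulus at most $C/d$. ∎

From now on we work on the event of Lemma 2, which does not depend on the competitor. The next lemma shows that, in a dense network, a competitor puts very little weight on non-adjacent pairs.

**Lemma 3.** *If $q\ge d^{2/5}$, then $\|N\circ V\|_1\le C\sqrt{\ell/q}\,\|V\|_1$.*

*Proof.* We first control the Perron vector of $\bar W$ and then insert it into (5).

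*Step 1: the Perron vector has comparable entries.* By Lemma 1(a), a constant $C_0$ makes $G=\bar W+C_0I/q$ satisfy $G\ge W/2$. Iterating (6) and using Lemmas 1(a) and 2(e) gives $G\le C(P+\dots+P^5+J/d)$. Hence
$$cJ/d\le G^6\le CJ/d.$$
The Perron root $\gamma$ of $G$ therefore lies in $[c,C]$. Its right and left Perron vectors $r,u$ can be normalized to have entries in $[c,C]$ and to satisfy $r^\top u=r^\top u_0$.

*Step 2: comparison with $u_0$.* Let $\Pi=G^\top/\gamma$. For a small constant $c_1>0$, the matrix
$$\Lambda=\Pi^6-c_1\frac{ur^\top}{r^\top u}$$
is non-negative. It satisfies $\Lambda u=(1-c_1)u$ and $r^\top\Lambda=(1-c_1)r^\top$. The row and column sums of $\Lambda^k$ are thus at most $C(1-c_1)^k$.

The projection $Q=I-u_0r^\top/(r^\top u_0)$ has range $r^\perp$, on which $\Pi^{6k}=\Lambda^k$. It follows that $\Gamma=\gamma^{-1}\sum_{k\ge0}\Pi^kQ$ has bounded sums, and hence $\|\Gamma\|_2\le C$.

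Write $G^\top u_0=\rho_0u_0+f_1+f_2$ with $f_2=V^\top u_0/2$. Lemma 2(b) gives $\|f_1\|_\infty\le C\sqrt{\ell/q}$. Since $V$ has bounded sums, $\|f_2\|_2^2\le C\sum_j\|v_j\|_1^2\le C\|V\|_1$.

The vector $\Pi u_0-u_0$ lies in $r^\perp$, and $Qu_0=0$. So it equals $\gamma^{-1}Q(f_1+f_2)$. Since $\Pi^ku_0\to u$, telescoping gives
$$u=u_0+g_1+g_2,\qquad \|g_1\|_\infty\le C\sqrt{\ell/q},\qquad \|g_2\|_2^2\le C\|V\|_1, \tag{11}$$
where $g_i=\Gamma f_i$.

*Step 3: the midpoint identity.* The vector $u$ is an eigenvector of $(I-\bar W)^\top$. Its eigenvalue is nonzero by Lemma 1(b). Applying (5) to $uu^\top$ therefore gives
$$u^\top Vu=0.$$
Let $U=\operatorname{diag}(u)$, and expand $N=(1-2p)(J-I)+\tilde N$ in $\langle N,UVU\rangle$. The term containing $J$ vanishes by the last identity. Applying (5) to $U\tilde NU$ yields
$$c\|N\circ V\|_1\le\langle N,UVU\rangle=-(1-2p)\operatorname{tr}(UVU)+\langle\tilde NU\bar W,UV\rangle. \tag{12}$$
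The trace has modulus at most $C\|V\|_1/q$. For the last term, use (11) to write
$$U\bar W=\operatorname{diag}(u_0+g_1)W+\big(\operatorname{diag}(g_2)W+UV/2\big).$$

By Lemma 2(b) and $|\tilde N|\le J$, the off-diagonal entries of $\tilde N\operatorname{diag}(u_0+g_1)W$ have modulus at most $C\sqrt{\ell/q}$. Its diagonal entries have modulus at most $C$. By Lemma 1(b), its contribution to (12) is at most $C\sqrt{\ell/q}\,\|V\|_1$.

The rows of $W$ have squared norm at most $C/q$. Hence $\operatorname{diag}(g_2)W$ and $UV$ both have squared Frobenius norm at most $C\|V\|_1/q$. The remaining contribution is at most $C\|\tilde N\|_2\|V\|_1/q\le C\sqrt{\ell/q}\,\|V\|_1$. ∎

*Proof of Theorem 2.* We bound $\langle Y,V\rangle$ from both sides.

For the lower bound, $Y$ is supported on non-adjacent pairs, where $V\ge0$. If $q<d^{2/5}$, then $pq\le d^{-1/5}\le\varepsilon$. Otherwise, Lemma 3 applies, and $\beta\sqrt{\ell/q}=\varepsilon$. In both cases, Lemma 2(c) gives
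$$\langle Y,V\rangle\ge-C\varepsilon\|V\|_1. \tag{13}$$

For the upper bound, the entries of $Y-Y_j-N\circ a_ja_j^\top$ have modulus at most $Cp\le C\varepsilon$. Equation (5) and Lemmas 1(c) and 2(d) therefore give
$$\langle Y,V\rangle\le-c\|V\|_1+C\varepsilon\|V\|_1+\tfrac12\sum_jv_j^\top Y_jv_j. \tag{14}$$
Let $V'=V-S\circ V$, whose columns are $v_j-R_jv_j$. By Lemma 1(a),(b),
$$\|V\|_F^2\le C\|V\|_1/q,\qquad \|V'\|_F^2\le C\delta\|V\|_1/q.$$
Splitting each $v_j$ accordingly and using Lemma 2(d), we get
$$\sum_j|v_j^\top Y_jv_j|\le C\varepsilon q\|V\|_F^2+Cq\ell\,\|V'\|_F\|V\|_F\le C\varepsilon\|V\|_1.$$
Together, (13) and (14) now give $c\|V\|_1\le C\varepsilon\|V\|_1$. For small $\varepsilon$, this forces $V=0$. ∎

## Appendix C: Proof of Proposition 2

(i) The skeleton is an Erdős–Rényi graph with edge probability $2q/d$. In the stated range, it has a component consisting of a single edge with probability tending to one [24]. Two positively correlated variables are explained by a positive edge in either direction, with suitable variances.

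(ii) Matrices supported on the tournament and the diagonal form a space of dimension $d(d+1)/2$. On this space, the derivative of $M\mapsto MM^\top$ is a bijection onto the symmetric matrices when $M=\Omega_0^{-1/2}$. Its determinant at $(I-W_0)\Omega_0^{-1/2}$ is thus a nonzero polynomial in the weights.

Take any stable positive weights at which this polynomial does not vanish, and an edge $i\to j$. Set $M_{ji}=-\eta$ for a small $\eta>0$. By the implicit function theorem, a small change of the edge and diagonal entries restores $MM^\top$. The edge entries remain negative, and a fixed positive vector is still mapped to a positive vector. The result is a different M-matrix factor. ∎

## Appendix D: Proof of Theorem 3

We return to the original coordinates and put $A=qW_0$. We keep $\ell,\delta,\varepsilon$ and the degree and common-neighbor bounds of Lemma 2(a).

**Skeleton.** For $i\ne k$,
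$$\Theta_{ik}=-F_{ik}-F_{ki}+q^{-2}\sum_l\tau_lA_{il}A_{kl}. \tag{15}$$
The last term lies in $[0,C\delta/q]$. So $\Theta_{ik}\le-c/q$ on adjacent pairs, and $\Theta_{ik}\ge0$ on the others.

**Directions.** Fix $i\neq j$, condition on all pairs containing either node, and suppose that they are adjacent. With $\hat\Theta=\Theta$, we have $T_{ij}=\sum_ky_k\Theta_{ik}$ for a vector $y$ fixed by the conditioning. It is supported on $\mathcal N_i$ and satisfies
$$\textstyle\sum_ky_k=0,\qquad \|y\|_\infty\le C/q,\qquad \|y\|_2^2\le C/q.$$
By (15),
$$q^2T_{ij}=\tau_jA_{ij}\sum_ky_kA_{kj}+\sum_{l\ne j}\sum_k\tau_lA_{il}y_kA_{kl}.$$

A constant fraction of $\mathcal N_{ij}$ consists of parents of $j$, compared with a fraction at most $Cp$ of $\mathcal N_i$. The first term is therefore at least $c$ if $i\to j$, and it is zero otherwise.

In the second term, $l$ is a child of $i$ and $k\in\mathcal N_i$, so $k\ne l$ and $k,l\notin\{i,j\}$. The means $\mathbb EA_{kl}$ are equal, so they cancel against $\sum_k y_k=0$. Bernstein's inequality with $v\le Cp$ and $b\le C/q$ bounds the modulus of this term by $C\varepsilon$. A union bound gives $T_{ij}-T_{ji}\ge c/q^2$ for every edge $i\to j$.

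**Sampling error.** Condition on the network. For fixed $a\ne0$, the ratio $a^\top\Theta a/a^\top(XX^\top)^{-1}a$ has the $\chi^2_{n-d+1}$ distribution [25, Thm. 3.2.12]. Since $n\ge2d$ and $\|\Theta\|_2\le C$, chi-square concentration and polarization give
$$|a^\top(\hat\Theta-\Theta)b|\le C\sqrt{\ell/n}\,\|a\|_2\|b\|_2$$
for fixed $a,b$, except with probability $Cd^{-10}$.

Apply this to all pairs of coordinate vectors and to the pairs $(e_i,y)$ above. For $n\ge Cq^3\ell$, the threshold $t$ exceeds $\|\hat\Theta-\Theta\|_{\max}$, and $2t$ is below the margin $c/q$. So Step 1 is exact. Each $T_{ij}$ changes by at most $C\sqrt{\ell/(nq)}$, which is less than half the margin $c/q^2$. So Step 2 is exact.

**Weights.** Use the norm $\max(q\|F\|_{\max},\|\tau\|_\infty)$ on the ball of radius $1/(2K)$ around the true parameters. There, each summand in Step 3 is $C/q^2$-Lipschitz. An edge update has at most $C\delta q$ nonzero summands, and a variance update has at most $Cq$. The update map is thus $C\delta$-Lipschitz, and its $\tau$-component is $C/q$-Lipschitz.

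The map moves the true parameters by at most $\zeta=q\|\hat\Theta-\Theta\|_{\max}$, which is small. The first iterate is within $C\delta+\zeta$ of them. Hence the iterates stay in the ball and converge geometrically to a point within $2\zeta$ of the truth. At this fixed point, the entrywise errors in both $F$ and $\tau$ are at most $C\|\hat\Theta-\Theta\|_{\max}$. This proves (i) and (ii).

**Lower bound.** Reveal the skeleton and every direction except that of the lexicographically first edge. The two remaining networks are equally likely. With probability $1-o(1)$, both have row and column sums at most $3/4$, so their covariances have bounded norm.

They share $W_0+W_0^\top$, and their columns have norm at most $C/\sqrt q$. Their precision matrices therefore satisfy $\|\Theta-\Theta'\|_F\le Cq^{-3/2}$. The Kullback–Leibler divergence between the two laws of the sample is at most
$$\tfrac n2\|\Sigma\|_2\|\Sigma'\|_2\|\Theta-\Theta'\|_F^2\le Cn/q^3.$$
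By Pinsker's inequality, every estimator errs with probability at least $\frac12-C\sqrt{n/q^3}-o(1)$. This proves (iii). ∎
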